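# A Rounding-based Privacy Proof for Stability-based Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning the parameters of a learning algorithm on sensitive data can leak information, even when each trained model is differentially private. Chaudhuri and Vinterbo showed that, under a stability condition, one can choose among $k$ parameter values at a privacy budget that does not grow with $k$. Their proof, like later proofs for the underlying noisy maximum, fixes one possible output and compares its probabilities on two datasets.

In this paper, we give a simpler proof of their theorem, with the same algorithm, hypotheses and constants. We view exponential noise as rounding each score up to a random grid. Two neighbouring datasets then select the same parameter whenever a single interval, just below the winning score, contains no grid point. The privacy factor is the probability that this interval is empty.

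## 1 Introduction

Differential privacy [5] limits the influence of one person's record on the distribution of an algorithm's output. In machine learning, this guarantee has to cover parameter tuning as well as training. If $k$ parameter values are tried on the same data and the runs are accounted for by composition, the privacy cost grows with $k$.

Chaudhuri and Vinterbo [3] avoid this growth when the validation score is *stable*, meaning that it moves little when one record changes and the training randomness is held fixed. Their procedure trains $k$ models, adds exponential noise to each validation score, and reports the index of the largest result. Their main theorem, restated here as Theorem 1, says that this index is differentially private.

In this paper, we prove that theorem from one observation: *adding exponential noise to a number has the same effect as rounding it up to the next point of a Poisson process*. After a common shift, changing a record can only lower the scores, and only by a bounded amount. Rounding is monotone, so no rounded score rises. The winner therefore stays the winner unless its own grid has a point just below its score. The choice of the winner never depended on that part of the grid, so the probability that it is empty is the same whichever candidate won.

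The complete proof is in Section 5.1. It uses two defining properties of a Poisson process and a union bound, and no result about differential privacy. We also derive the end-to-end and utility guarantees of [3].

**Related Work.** Once the training randomness is fixed, a step we take from [3], the procedure is report-noisy-max with exponential noise. We know of three approaches to its privacy.

The first fixes an output and the noise of all other candidates, finds the threshold that the remaining noise must exceed, and bounds a ratio of tail probabilities. This is the proof in [3], and in [6, Claim 3.9] for Laplace noise. The second fixes an output, translates its noise so that it also wins on the neighbouring dataset, and pays for the change in density. It appears as approximate coupling in [2] and as randomness alignment in [7]. The third analyses the probability mass function of permute-and-flip [13], which has the same output distribution [4]. The common shift of scores that we use also appears in [13, Proposition 2].

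The ingredients of our proof have precedents elsewhere. In online learning, Kalai and Vempala [8] realise uniform noise by rounding to a randomly shifted lattice. They also use memorylessness to show that an exponentially perturbed leader rarely changes. Rounding weights to shared random points underlies consistent weighted sampling [12]. Shared Poisson processes are an established way to couple distributions [10], including in private learning [1]. We have not found the privacy proof below in the literature.

Finally, [11] gives different tuning algorithms that need no stability condition.

## 2 Preliminaries

**Privacy Definition.** An input is a pair $D=(T,V)$, with a training set $T$ of size $n$ and a held-out validation set $V$ of size $m$. Two inputs are *neighbours* if they differ in one entry, which may lie in either set.

**Definition 1** *An algorithm $\mathcal A$ is $(\alpha,\delta)$-differentially private if*
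$$\Pr(\mathcal A(D)\in S)\le e^{\alpha}\Pr(\mathcal A(D')\in S)+\delta$$
*for all neighbours $D,D'$ and all measurable $S$. When $\delta=0$, we call it $\alpha$-differentially private.*

**Training Procedure and Validation Score.** Following [3], a training procedure is a pair $\mathcal T=(\mathcal G,F)$. Given a parameter $\theta$ and a budget $\alpha$, it draws $r\sim\mathcal G$ and returns the model $F(T,\theta,\alpha,r)$, where $F$ is deterministic. A validation score assigns a real number $q(h,V)$ to each model $h$, with larger values preferred.

**Poisson Grids.** A Poisson process of rate $\alpha>0$ is a random, locally finite set $\Pi\subset\mathbf R$, which we call a *grid*. We use two of its defining properties [9]:

- **(P1)** An interval of length $\ell$ contains no point of $\Pi$ with probability $e^{-\alpha\ell}$.
- **(P2)** The parts of $\Pi$ in disjoint intervals, bounded or not, are independent.

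Write $\lceil x\rceil$ for the first point of $\Pi$ at or above $x$. This rounding is nondecreasing in $x$. By (P1),
$$\Pr(\lceil x\rceil-x>z)=\Pr(\Pi\cap[x,x+z]=\emptyset)=e^{-\alpha z}\qquad(z\ge0).\tag{1}$$
Thus $\lceil x\rceil-x$ has the distribution $\mathbf{Exp}(1/\alpha)$, the exponential with mean $1/\alpha$.

## 3 Stability and the Validation Procedure

The definition, algorithms and theorem statements in this section are due to [3].

**Definition 2 ($(\beta_1,\beta_2,\delta)$-Stability)** *Fix $\mathcal T=(\mathcal G,F)$, a budget $\alpha$ and a parameter set $\Theta$. The score $q$ is $(\beta_1,\beta_2,\delta)$-stable if some set $\Sigma$ of $\mathcal G$-probability at least $1-\delta$ has the following properties, for all $r\in\Sigma$, $\theta\in\Theta$, $T$ and $V$.*

1. **Training Stability:** *Replacing one entry of $T$ changes $q(F(T,\theta,\alpha,r),V)$ by at most $\beta_1/n$.*
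2. **Validation Stability:** *Replacing one entry of $V$ changes it by at most $\beta_2/m$.*

Let $\Theta=\{\theta_1,\dots,\theta_k\}$ and $\beta=\max(\beta_1/n,\beta_2/m)$. Let $\alpha_1,\alpha_2>0$ be the training and validation budgets. All draws in the two algorithms are independent.

**Algorithm 1** Validation

1. For each $j=1,\dots,k$, draw $R_j\sim\mathcal G$ and train $h_j=F(T,\theta_j,\alpha_1,R_j)$.
2. For each $j$, draw $Z_j\sim\mathbf{Exp}(1/\alpha_2)$.
3. Return $i^*=\operatorname{argmax}_j\,\big(q(h_j,V)+2\beta Z_j\big)$.

**Algorithm 2** End-to-end Training and Validation

1. Obtain $i^*$ from Algorithm 1.
2. Draw $R_0\sim\mathcal G$ and return $F(T,\theta_{i^*},\alpha_1,R_0)$.

### 3.1 Performance Guarantees

Theorem 1 is the main result, and Theorem 2 follows from it. Theorem 3 is included for completeness. The proofs are in the Appendix.

**Theorem 1 (Privacy of Validation)** *Suppose $q$ is $(\beta_1,\beta_2,\delta/k)$-stable for $\mathcal T$, $\alpha_1$ and $\Theta$. Then Algorithm 1 is $(\alpha_2,\delta)$-differentially private.*

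**Theorem 2 (End-to-end Privacy)** *Suppose in addition that $\mathcal T$ is $\alpha_1$-differentially private. Then Algorithm 2 is $(\alpha_1+\alpha_2,\delta)$-differentially private.*

**Theorem 3 (Utility)** *For $\delta_0\in(0,1)$, the output of Algorithm 1 satisfies*
$$q(h_{i^*},V)\ge\max_j q(h_j,V)-\frac{2\beta\log(k/\delta_0)}{\alpha_2}$$
*except with probability at most $\delta_0$.*

## 4 Comparison with Earlier Proofs

The shortest earlier route to Theorem 1 that we know is the translation argument of [2, 7], stripped of its general framework. Like ours, it fixes the training randomness at the start and uses a union bound at the end. In between, it has four steps:

1. Split the event $S$ into single outputs $i$, whose bounds are summed at the end.
2. For each $i$, define a map on the noise that increases $Z_i$.
3. Check that the map turns a win for $i$ on $D$ into a win for $i$ on $D'$.
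4. Change variables and bound the ratio of the two noise densities.

Our proof runs both datasets on the same grids, so it needs no output-specific map and no change of measure. Step 3 becomes monotonicity of rounding. The only probability evaluated is that of an empty interval, and the privacy inequality for all $S$ follows from one inclusion of events.

The translation argument can also be written in a paragraph, so the gain over it lies in the steps removed rather than in length. Our proof does introduce a Poisson process, but only as a convenient description of the noise. Section 5.2 replaces it with two exponential variables per candidate.

The proof also gives a stronger conclusion, because the empty-interval event does not mention $D'$. Suppose the training randomness lies in $\Sigma^k$. Then, even conditioned on every noisy score of the run on $D$, the coupled runs on *all* neighbours of $D$ return its answer simultaneously with probability at least $e^{-\alpha_2}$.

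## 5 Appendix

### 5.1 Proofs of Theorems 1, 2 and 3

Write $\mathcal A$ for Algorithm 1, and let $R=(R_1,\dots,R_k)$. Under the hypothesis of Theorem 1, a union bound gives $\Pr(R\notin\Sigma^k)\le\delta$.

If $\beta=0$, neighbours have identical scores whenever $R\in\Sigma^k$, and Theorem 1 is immediate. So assume $\beta>0$. Ties then have probability zero, and
$$\mathcal A(D)=\operatorname{argmax}_j\,\big(s_j(D)+Z_j\big),\qquad\text{where } s_j(D)=\frac{q(F(T,\theta_j,\alpha_1,R_j),V)}{2\beta}.$$

PROOF: (Of Theorem 1) Let $D,D'$ be neighbours, and fix the same $R\in\Sigma^k$ for both. Stability gives $|s_j(D)-s_j(D')|\le\frac12$. Hence $a_j=s_j(D)+\frac12$ and $b_j=s_j(D')$ satisfy
$$a_j-1\le b_j\le a_j.\tag{2}$$

Take independent grids $\Pi_1,\dots,\Pi_k$ of rate $\alpha_2$, with roundings $\lceil\cdot\rceil_j$, and set
$$I=\operatorname{argmax}_j\lceil a_j\rceil_j,\qquad I'=\operatorname{argmax}_j\lceil b_j\rceil_j.$$
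A common shift does not affect an argmax. So by (1), $I$ and $I'$ are distributed as $\mathcal A(D)$ and $\mathcal A(D')$ given $R$.

Let $W$ be the event that $\Pi_I$ has no point in $[a_I-1,a_I)$. The index $I$ depends only on the parts $\Pi_j\cap[a_j,\infty)$, so (P2) and (P1) give $\Pr(W\mid I)=e^{-\alpha_2}$. On $W$ we have $I'=I$, because by (2),
$$\lceil b_I\rceil_I=\lceil a_I\rceil_I>\lceil a_j\rceil_j\ge\lceil b_j\rceil_j\qquad\text{for all } j\ne I.$$
Therefore, for every set $S$ of indices,
$$\Pr(I'\in S)\ \ge\ \Pr(I\in S,\ W)\ =\ e^{-\alpha_2}\Pr(I\in S).$$

Integrating over $R\in\Sigma^k$, and using $\Pr(R\notin\Sigma^k)\le\delta$, gives
$$\Pr(\mathcal A(D)\in S)\le e^{\alpha_2}\Pr(\mathcal A(D')\in S)+\delta.\qquad\square$$

The other two proofs are standard. The first is the usual composition argument, and the second is the argument of [3].

PROOF: (Of Theorem 2) Let $D,D'$ be neighbours with training sets $T,T'$, possibly equal, and let $C$ be a measurable set of models. Put $p(i)=\Pr(F(T,\theta_i,\alpha_1,R_0)\in C)$, and define $p'(i)$ from $T'$ in the same way. Privacy of $\mathcal T$ gives $p\le e^{\alpha_1}p'$. Applying Theorem 1 to $S=\{i:p(i)>u\}$ and integrating over $u\in[0,1]$, we get
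$$\mathbb E\,p(\mathcal A(D))\le e^{\alpha_2}\,\mathbb E\,p(\mathcal A(D'))+\delta\le e^{\alpha_1+\alpha_2}\,\mathbb E\,p'(\mathcal A(D'))+\delta.$$
Since $R_0$ is independent of $i^*$, the first and last expectations are the probabilities that Algorithm 2 returns a model in $C$ on $D$ and on $D'$. □

PROOF: (Of Theorem 3) The noise is nonnegative, so $q(h_{i^*},V)+2\beta Z_{i^*}\ge\max_j q(h_j,V)$. Each $Z_j$ exceeds $\log(k/\delta_0)/\alpha_2$ with probability $\delta_0/k$. Hence, with probability at least $1-\delta_0$, none of them does. □

### 5.2 The Coupling without Poisson Processes

This section is not needed for the proofs above. It shows that the coupling can be built from finitely many exponential variables. The redrawing step is the one used in [4, Lemma 4] for a different purpose.

Given $a_j,b_j$ satisfying (2), draw independent $Y_j,Z_j\sim\mathbf{Exp}(1/\alpha_2)$. In place of $\lceil a_j\rceil_j$ and $\lceil b_j\rceil_j$, use
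$$t_j=a_j+Z_j,\qquad t'_j=\begin{cases}b_j+Y_j&\text{if } b_j+Y_j<a_j,\\ t_j&\text{otherwise.}\end{cases}$$
Let $d=a_j-b_j$. The probability that $t'_j-b_j>z$ is $\Pr(Y_j>z)$ when $0\le z<d$, and is $\Pr(Y_j\ge d)\Pr(Z_j>z-d)$ when $z\ge d$. Both equal $e^{-\alpha_2z}$, so the $t'_j-b_j$ are independent $\mathbf{Exp}(1/\alpha_2)$ variables.

We always have $t'_j\le t_j$, with equality when $Y_j\ge1$. The index $I=\operatorname{argmax}_j t_j$ depends only on the $Z_j$. The proof of Theorem 1 therefore goes through with $I'=\operatorname{argmax}_j t'_j$ and $W=\{Y_I\ge1\}$.
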